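\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\truncexp}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Exponentially convergent time sampling in physics-informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponentially convergent time sampling}
\institute{}
\maketitle

\begin{abstract}
Truncated exponential laws have been shown to be the best time samplings for physics-informed neural networks (PINN) when training is replaced by a cost model; the final time error is then of order $n^{-1/2}$ for $n$ iterations. We ask whether a sampling law can change this order when gradient descent is actually run. For a scalar linear equation and a network in the tangent kernel regime, we prove that one fixed law makes the final time error decay exponentially, for all forcing terms at once, however slowly the loss converges. The rate is at least the squared margin of the network features, a sharp bound that does not involve the number of parameters or of collocation points. With suitable step sizes the final value is exact after finitely many iterations. In contrast, for tanh or Gaussian features no truncated exponential law improves on the exponent $1/2$. We give the optimal law in closed form for short horizons and extend exponential convergence to the linearized Burgers and Lorenz equations.
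\end{abstract}

\section{Introduction and literature review}

A physics-informed neural network \cite{raissi} approximates the solution $u$ of an evolution equation on $[0,T]$ by a network $\Ucal_\theta$. The parameters are trained on the loss
\begin{equation}
L_\mu(\theta)=\frac12\int w_\theta^2\,d\mu , \label{eq:loss}
\end{equation}
where $w_\theta$ is the equation residual and $\mu$ is a probability law chosen by the user. Often the desired output is the final value $u(T)$, and $\mu$ should then be judged by the error $\Ucal_\theta(T)-u(T)$.

Causal weights \cite{causal} and time marching \cite{penwarden} give priority to early times. G. Turinici \cite{tur1} made the choice of $\mu$ an optimization problem. He considered $u'=\lambda u$ and postulated that a residual $w$ costs $\int w^{-2}dt$ iterations. With a budget $B$ the best final error is then of order $B^{-1/2}$. It is reached by the truncated exponential law $\truncexp^{0,T,r}$, of density proportional to $e^{-rt}$, with $r=4\lambda/3$. In \cite{tur2} he minimized the worst final error at a given loss level and found $r=\lambda$. More recently M. Govoeyi and T. Richter \cite{govoeyi} observed numerically that adjoint-based sampling speeds up the convergence of a quantity of interest, and R. Zhao \cite{zhao} optimized the sampling second moments for several such quantities at a fixed network. In these analyses the residual is either frozen or chosen by an adversary.

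The residual that gradient descent actually produces is described by the neural tangent kernel \cite{jacot,wyp}. Each eigenfunction of the kernel is learned at a rate given by its eigenvalue \cite{cao,bowman}, and the eigenvalues accumulate at zero. Known remedies change the optimizer \cite{geifman} or the norm in the loss \cite{yu}. Training distributions for kernel regression were optimized numerically in \cite{canatar}.

We keep the loss \eqref{eq:loss} and plain gradient descent, and ask:
\begin{itemize}
\item can the choice of $\mu$ alone make the final time error converge exponentially?
\item what are the best rate and the best law, and is this law a truncated exponential?
\item how does the best rate depend on the Lyapunov exponent $\lambda$?
\end{itemize}
The first answer is yes (theorem \ref{th:main}). One can choose $\mu$ so that the final time error is exactly orthogonal to all the slow eigenfunctions. These are infinitely many conditions, and the eigenfunctions themselves depend on $\mu$. To our knowledge the existence of such laws is new.

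Several ingredients are classical. Representing an output error through the adjoint underlies the dual weighted residual method \cite{becker}. Weighting a least squares problem so that one output is unbiased \emph{at the exact minimizer} is familiar in doubly robust estimation \cite{robins}. Choosing a design for one linear output goes back to Elfving \cite{elfving}, and the margin is that of the perceptron theorem \cite{novikoff}.

Section \ref{sec:theory} contains the setting and the main results, section \ref{sec:examples} treats the three test equations of \cite{tur1}, and section \ref{sec:discussion} discusses limitations.

\section{Theoretical setting and results}\label{sec:theory}

We take the model equation of \cite{tur1} with a continuous forcing term:
\begin{equation}
u'(t)=\lambda u(t)+f(t),\qquad u(0)=u_0. \label{eq:ode}
\end{equation}
The network is affine in its trainable parameters:
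\[
\Ucal_\theta(t)=\Ucal_0(t)+\ip{\theta}{\psi(t)},\qquad \theta\in H .
\]
Here $H$ is a separable Hilbert space of any dimension and $\Ucal_0,\psi$ are $C^1$. The initial condition is built in: $\Ucal_0(0)=u_0$ and $\psi(0)=0$. This covers random feature models and networks linearized at initialization; nonlinear networks are treated in appendix \ref{app:nonlinear}.

Put $\phi=\psi'-\lambda\psi$, $g(t)=e^{\lambda(T-t)}$, $G=g\,dt$ and $X=[0,T]$. The residual and the final time error are
\begin{equation}
w_\theta=w_0+\ip{\theta}{\phi(\cdot)},\qquad e(\theta)=\int_X w_\theta\,dG. \label{eq:abstract}
\end{equation}
Unless \eqref{eq:ode} is mentioned, we use only \eqref{eq:abstract}, with $X$ any compact metric space, $\phi:X\to H$ continuous and not identically zero, and $G\ne0$ a finite signed measure. We write $\Pcal$ for the probability laws on $X$ with the weak topology, and
\[
h_v=\ip{v}{\phi(\cdot)},\qquad R=\max_X\|\phi\|,\qquad c=\int\phi\,dG,\qquad M_\mu v=\int h_v\,\phi\,d\mu .
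\]
For \eqref{eq:ode} we have $c=\psi(T)$. The operator $M_\mu$ is symmetric and nonnegative, with trace at most $R^2$. The map $\mu\mapsto M_\mu$ is continuous in operator norm, as one sees by approximating $\phi\otimes\phi$ uniformly with a partition of unity.

Our running example, the \emph{Gaussian features}, is the reproducing kernel space $H$ of $\kappa(t)=e^{-t^2/2}$ with $\psi(t)=\kappa(\cdot-t)-\kappa$. For $V\in H$ it gives
\begin{equation}
h_V=V'-\lambda V+\lambda V(0). \label{eq:gauss}
\end{equation}

\subsection{Model for the training procedure}

We fix $0<\eta\le R^{-2}$ and run gradient descent on \eqref{eq:loss}:
\begin{equation}
\theta_0=0,\qquad \theta_{n+1}=\theta_n-\eta\int w_n\phi\,d\mu,\qquad w_n=w_{\theta_n},\quad e_n=e(\theta_n). \label{eq:gd}
\end{equation}
The data $u_0$, $f$ and $\Ucal_0$ enter only through $w_0$, which can be any continuous function. The law $\mu$ may depend on $\phi$ and $G$, but not on $w_0$. We measure its quality by
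\[
D_n(\mu)=\sup\{|e_n| : w_0\in C(X),\ \|w_0\|_\infty\le1\}.
\]

\subsection{Step 1: a criterion for exponential convergence}

\begin{definition}
A law $\mu$ is \emph{aligned} if $G=h_v\,\mu$, where $v$ is a finite sum of eigenvectors of $M_\mu$ with positive eigenvalues. In that case $c=M_\mu v$, so $v$ is unique, and $\gamma(\mu)$ denotes the smallest eigenvalue present in $v$. Otherwise we set $\gamma(\mu)=0$.
\end{definition}

\begin{proposition}\label{prop:criterion}
Every law satisfies $\limsup_n D_n(\mu)^{1/n}=1-\eta\gamma(\mu)$. If $\gamma=\gamma(\mu)>0$, then
\begin{equation}
|e_n|\le \frac{\|c\|}{\sqrt\gamma}\,(1-\eta\gamma)^n\,\|w_0\|_{L^2(\mu)}\qquad(n\ge0). \label{eq:rate}
\end{equation}
Moreover, there is then a list of at most $R^2/\gamma$ step sizes after which the final time error is zero for every $w_0$.
\end{proposition}
\begin{proof}
Write $M=M_\mu$. We have $w_{n+1}=(I-\eta A)w_n$, where
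\[
Aw(x)=\int\ip{\phi(x)}{\phi(y)}\,w(y)\,d\mu(y).
\]
The transpose $A'$ sends a measure $\nu$ to $h_b\,\mu$, with $b=\int\phi\,d\nu$. Hence $e_n=\int w_0\,dG_n$ with $G_n=(I-\eta A')^nG$, and $D_n$ is the total variation of $G_n$. By induction,
\begin{equation}
c_n:=\int\phi\,dG_n=(I-\eta M)^nc,\qquad G_n=G-\eta\sum_{j<n}h_{c_j}\,\mu . \label{eq:cn}
\end{equation}
In particular $\|c_n\|\le RD_n$, $D_n=O(n)$, and
\begin{equation}
D_n\to0\ \text{ and }\ \sum_n\|c_n\|<\infty\quad\Longrightarrow\quad G=h_v\,\mu\ \text{ with }\ v=\eta\sum_nc_n. \label{eq:summable}
\end{equation}

Suppose that $D_n$ decays geometrically. Then so does $\|c_n\|$, so $c$ has no component on the eigenvalues below some positive threshold. Since $M$ is compact, all $c_n$ lie in one finite sum of eigenspaces with positive eigenvalues. By \eqref{eq:summable}, $\mu$ is aligned.

Conversely let $\mu$ be aligned. As $A'(h_v\mu)=h_{Mv}\mu$, we get $G_n=h_z\mu$ with $z=(I-\eta M)^nv$. Also
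\[
\|h_z\|_{L^2(\mu)}=\|M^{1/2}z\|\le(1-\eta\gamma)^n\gamma^{-1/2}\|Mv\|.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:rate}. The component of $c$ on the eigenvalue $\gamma$ is nonzero, so $D_n\ge\|c_n\|/R$ gives the matching lower bound.

Finally, $v$ involves at most $R^2/\gamma$ distinct eigenvalues $s_i$, by the trace bound. The step sizes $1/s_i$ lead to $z=\prod_i(I-M/s_i)v=0$. \qed
\end{proof}

\subsection{Step 2: the optimal time sampling distribution}

It remains to find aligned laws. Let $\gamma^*=\sup_{\mu\in\Pcal}\gamma(\mu)$, and define the \emph{margin}
\[
m=\min_{\mu\in\Pcal}\Big\|\int\phi\,d\mu\Big\| .
\]
If $h_v\ge1$ on $X$, then $m\ge1/\|v\|$. So for \eqref{eq:ode} the margin is positive as soon as one function $V=\ip v\psi$ satisfies $V'>\lambda V$ on $[0,T]$. Any family of features that approximates $\int_0^te^{\lambda s}ds$ well enough in $C^1$ has this property.

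\begin{theorem}\label{th:main}
Assume $G\ge0$ and $m>0$. Then some law $\mu^*$ attains $\gamma^*$, and
\begin{equation}
m^2\ \le\ \gamma^*\ \le\ \Gamma:=\frac{\|c\|^2}{G(X)^2}. \label{eq:main}
\end{equation}
In particular, under $\mu^*$ and for every $w_0$,
\[
|e_n|\le \frac{\|c\|}{m}\,(1-\eta m^2)^n\,\|w_0\|_\infty ,
\]
and at most $R^2/m^2$ steps of suitable sizes give zero final time error. For each $\phi$ there is a $G\ge0$ with $\gamma^*=m^2$.
\end{theorem}
\begin{proof}
Let $p$ be the point of least norm in the convex compact set $\{\int\phi\,d\mu:\mu\in\Pcal\}$. Then $\ip{p}{\phi(x)-p}\ge0$ for all $x$. Thus $a=p/m^2$ satisfies $h_a\ge1$ and $\|a\|=1/m$.

\emph{Lower bound.} Fix $0<\gamma<m^2$ and put
\[
\chi(s)=1-\frac{\gamma}{\max(s,\gamma)},\qquad v_\mu=\chi(M_\mu)\,a .
\]
The vector $v_\mu$ depends continuously on $\mu$, has norm at most $1/m$, and involves only eigenvalues of $M_\mu$ larger than $\gamma$. The function $h_{v_\mu}$ may change sign. However $s\chi(s)\ge s-\gamma$, so for \emph{every} $\mu\in\Pcal$,
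\[
Z_\mu:=\int h_{v_\mu}h_a\,d\mu=\ip{a}{M_\mu\chi(M_\mu)a}
\ge\int h_a^2\,d\mu-\gamma\|a\|^2\ge1-\frac{\gamma}{m^2}>0 .
\]
Set
\[
F_\mu=\frac{h_{v_\mu}h_a}{Z_\mu},\qquad \varepsilon=\frac{m^2-\gamma}{R^2},\qquad \nu=\frac{h_a\,G}{\ip ac}.
\]
Then $\int F_\mu\,d\mu=1$, $\varepsilon|F_\mu|\le1$ and $\nu\in\Pcal$. Therefore
\[
\Psi(\mu)=(1-\varepsilon F_\mu)\,\mu+\varepsilon\nu
\]
is a nonnegative measure of mass one. The map $\mu\mapsto F_\mu$ is continuous into $C(X)$, so $\Psi$ is a continuous map of the convex compact set $\Pcal$ into itself. By the Schauder--Tychonoff theorem it has a fixed point $\mu$, for which $F_\mu\mu=\nu$. Dividing by $h_a$ gives
\[
G=h_v\,\mu,\qquad v=\frac{\ip ac}{Z_\mu}\,v_\mu .
\]
Hence $\gamma(\mu)\ge\gamma$. As $\gamma<m^2$ was arbitrary, $\gamma^*\ge m^2$.

\emph{Upper bound and sharpness.} Taking $n=0$ and $w_0=1$ in \eqref{eq:rate} gives $\gamma(\mu)\le\Gamma$. If $G\in\Pcal$ satisfies $\int\phi\,dG=p$, then $\Gamma=m^2$.

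\emph{Attainment.} Take aligned laws $\mu_j$ with $\gamma(\mu_j)\to\gamma^*$ and $G=h_{v_j}\mu_j$. Along a subsequence $\mu_j\to\mu^*$. Fix $0<\gamma<\gamma^*$ and let $b(s)=1/\max(s,\gamma)$. For large $j$,
\[
v_j=b(M_{\mu_j})\,c,\qquad (\gamma-M_{\mu_j})_+\,v_j=0 .
\]
So $v_j$ converges in norm to some $v$, with $G=h_v\mu^*$ and $(\gamma-M_{\mu^*})_+v=0$. This gives $\gamma(\mu^*)\ge\gamma$ for every $\gamma<\gamma^*$. \qed
\end{proof}

The fixed point step is modeled on the classical fact that a continuous self-map of a simplex that preserves its faces is onto. For the model equation the resulting law has a regular density, and the hypothesis on the margin cannot be removed.

\begin{proposition}\label{prop:density}
Consider \eqref{eq:ode} with $\phi$ Lipschitz. Every aligned law has the density $\rho=g/h_v$, with $h_v>0$ on $[0,T]$. Consequently an exponentially convergent sampling exists if and only if $m>0$.
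\end{proposition}
\begin{proof}
Since $g\,dt=h_v\mu$ and $g>0$, the set $\{h_v\le0\}$ has Lebesgue measure zero. So $h_v\ge0$ by continuity, and $\int g/h_v\,dt\le1$. If $h_v(t_0)=0$, then $h_v(t)\le C|t-t_0|$ and this integral diverges. Hence $h_v>0$, which gives the formula for $\rho$ and shows that $m>0$. The converse is theorem \ref{th:main}. \qed
\end{proof}

\begin{remark}
Theorem \ref{th:main} also applies when $G$ is replaced by a positive quadrature rule and $X$ by its $N$ nodes. Restricting $X$ can only increase the margin. So there are collocation weights for which the quadrature value of the final time error decays at rate at least $m^2$, for every $N$. The smallest eigenvalue of the weighted Gram matrix, which governs the loss, is at most $R^2/N$ for any weights.
\end{remark}

\subsection{Truncated exponential laws are slow}

For ordinary laws, the exponent $1/2$ predicted by the cost model of \cite{tur1} is a real barrier for gradient descent.

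\begin{proposition}\label{prop:slow}
Consider \eqref{eq:ode} with $\psi$ of class $C^\infty$. Let $\mu$ have a positive continuous density $\rho$ such that $g/\rho$ is not of the form $h_v$. Then
\[
\limsup_n\ n^{1/2+\varepsilon}D_n(\mu)=\infty\qquad\text{for every }\varepsilon>0 .
\]
This applies to all positive continuous densities outside a meagre set. It applies to every law $\truncexp^{0,T,r}$, the uniform law included, if each function $\ip v\psi$ extends to a bounded real analytic function on $\R$.
\end{proposition}
The last condition holds for Gaussian features. It also holds for any finite tanh network with output $N_\theta(t)-N_\theta(0)+u_0$, linearized at a point where the first layer weights are nonzero.

\begin{proof}
Suppose $D_n=O(n^{-1/2-\varepsilon})$. Let $\|y\|=1$ and $z=(I-\eta M_\mu)^ny$. Then
\[
\|h_z\|^2_{L^2(\mu)}\le\max_{0\le s\le1/\eta}s(1-\eta s)^{2n}\le\frac1{\eta n},
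\]
while $\|z\|\le1$ bounds the Sobolev norm of $h_z$ of any order $k$. We use the Gagliardo--Nirenberg inequality
$\|h\|_\infty\le C\|h\|_{L^2}^{1-1/(2k)}\|h\|_{W^{k,2}}^{1/(2k)}$.
As $\min\rho>0$, it gives $\|h_z\|_\infty\le C_kn^{-1/2+1/(4k)}$. By \eqref{eq:cn},
\[
|\ip{c_{2n}}{y}|=\Big|\int h_z\,dG_n\Big|\le C_k\,n^{-1/2+1/(4k)}D_n .
\]
Choose $k>1/(4\varepsilon)$. Then $\sum\|c_{2n}\|<\infty$, and $\sum\|c_n\|<\infty$ because $\|c_n\|$ is nonincreasing. Now \eqref{eq:summable} gives $g/\rho=h_v$, a contradiction.

For each $j$, the densities $g/h_v$ with $\|v\|\le j$ and $h_v\ge1/j$ form a relatively compact set for the uniform norm, by the Arzel\`a--Ascoli theorem. Such a set is nowhere dense among the positive densities, so the union over $j$ is meagre.

Finally let $\rho\propto e^{-rt}$ and suppose $g/\rho=h_v$. Then $V=\ip v\psi$ solves $V'-\lambda V=Ce^{(r-\lambda)t}$ with $C>0$ and $V(0)=0$. By analyticity this holds on $\R$. So $V$ is a nonzero multiple of $e^{(r-\lambda)t}-e^{\lambda t}$ if $r\ne2\lambda$, and of $te^{\lambda t}$ if $r=2\lambda$. Both are unbounded on $\R$. \qed
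\end{proof}

\begin{remark}
Exponential convergence already fails for the single residual $w_0=g/\rho$, which is analytic when $\rho\propto e^{-rt}$. In that case $e_n=\ip{w_0}{(I-\eta A)^nw_0}_{L^2(\mu)}\ge0$. By the spectral theorem $\sum e_n$ is finite only if $w_0$ lies in the range of $A^{1/2}$, which is $\{h_v:v\in H\}$. Hence $\sum e_n=\infty$.
\end{remark}

\subsection{Regimes of Lyapunov exponents}

The upper bound $\Gamma$ of theorem \ref{th:main} also limits sampling rules that change during training.

\begin{proposition}\label{prop:adaptive}
Let $G\ge0$ and let $w_0$ be a nonzero constant. In \eqref{eq:gd} use at step $n$ any law $\mu_n$, possibly random and dependent on the past. Then $e_n/e_0\ge1-\sqrt{n\eta\Gamma}$.
\end{proposition}
A constant residual arises for $u'=\lambda u$ when training starts from $\Ucal_0\equiv u_0$.

\begin{proof}
Let $b=\int w_n\phi\,d\mu_n$. We have $\ip{\theta_n}{b}=\int w_n(w_n-w_0)\,d\mu_n$ and $\eta\|b\|^2\le\int w_n^2\,d\mu_n$. Hence
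\[
\|\theta_{n+1}\|^2-\|\theta_n\|^2\le\eta\int(2w_nw_0-w_n^2)\,d\mu_n\le\eta w_0^2 .
\]
Thus $|e_n-e_0|=|\ip{c}{\theta_n}|\le\|c\|\,|w_0|\sqrt{n\eta}$, and $e_0=w_0G(X)$. \qed
\end{proof}

On long intervals the two sides of \eqref{eq:main} can agree up to a constant.

\begin{proposition}\label{prop:regimes}
Consider \eqref{eq:ode} with Gaussian features and $T\ge1$. With constants that depend only on $\lambda$:
\begin{enumerate}
\item if $\lambda>0$, then $m^2$, $\gamma^*$ and $\Gamma$ are all of order $e^{-2\lambda T}$;
\item if $\lambda<0$, they are all of order $1$;
\item if $\lambda=0$, then $C^{-1}T^{-3}\le\gamma^*\le2T^{-2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The upper bounds follow from $\|c\|^2=2(1-\kappa(T))$ and $G(X)=\int_0^Te^{\lambda t}dt$. For the lower bounds we use $m\ge\min h_V/\|V\|$ and \eqref{eq:gauss}. Recall that translations are isometries of $H$, that $\kappa,\kappa'\in H$, and that $\|\kappa*\sigma\|^2\le\sqrt{2\pi}\,\|\sigma\|_{L^2}^2$.

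1. Let $F_0=2\kappa*\mathbf 1_{[0,T]}$. Then $0\le F_0\le6$ on $\R$, $F_0\ge1$ on $[0,T]$, and $\|F_0\|\le C\sqrt T$. Let $b=\lambda+1$ and $F_1(t)=(T-t)\kappa(t-T-b)$. This is a translate of $\kappa'-b\kappa$, so its norm does not depend on $T$. Since $F_1\ge0$ for $t\le T$,
\[
\int_0^\infty e^{-\lambda t}F_1\,dt\le\int_\R e^{-\lambda t}F_1\,dt=-\sqrt{2\pi}\,e^{\lambda^2/2-\lambda b}\,e^{-\lambda T}.
\]
So for $C_\lambda$ large enough, $F=F_0+C_\lambda e^{\lambda T}F_1$ satisfies $\int_0^\infty e^{-\lambda t}F\,dt\le0$. Define $V=-\int_0^\infty e^{-\lambda s}F(\cdot+s)\,ds$. Then $V'-\lambda V=F$ and $V(0)\ge0$, so $h_V\ge1$ on $[0,T]$. Moreover $\|V\|\le\|F\|/\lambda\le Ce^{\lambda T}$.

2. Take $V=-\kappa(\cdot+1)$, of norm one. Then
\[
h_V(t)=(t+1)\kappa(t+1)+|\lambda|\big(\kappa(1)-\kappa(t+1)\big).
\]
This function is positive on $[0,\infty)$ and has a positive limit.

3. Let $\sigma$ be the tent function supported on $[-T,5T]$ with slopes $\pm1$, and let $V=\kappa*\sigma$. Then $\|V\|^2\le CT^3$, and on $[0,T]$ we have $V'\ge\int_{-1}^1\kappa-\int_1^\infty\kappa\ge e^{-1/2}$. \qed
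\end{proof}

Thus for $\lambda\ne0$ no adaptive rule halves the error of a constant residual in fewer than $1/(4\eta\Gamma)$ steps. By \eqref{eq:rate}, the fixed law $\mu^*$ achieves $D_n\le2^{-k}D_0$ once $n\ge C_\lambda k/(\eta\Gamma)$, for all $k\ge1$ and $T\ge1$. The exponential ill-conditioning of residual minimization for unstable equations is itself known, see e.g.\ \cite{timepar}.

\section{Examples}\label{sec:examples}

\subsection{The linear equation}

When a single eigenvector is enough, the law is explicit.

\begin{proposition}\label{prop:explicit}
Consider \eqref{eq:ode}, and suppose that $q(t)=(\partial_t-\lambda)\ip{\psi(t)}{\psi(T)}$ is positive on $[0,T]$. Then the law with density
\begin{equation}
\rho^\sharp(t)=\gamma^\sharp\,\frac{e^{\lambda(T-t)}}{q(t)},\qquad \frac1{\gamma^\sharp}=\int_0^T\frac{g}{q}\,dt, \label{eq:explicit}
\end{equation}
has rate $\gamma^\sharp$, and one step of size $1/\gamma^\sharp$ gives the exact value $u(T)$. If $\gamma^\sharp>R^2/2$, it is the unique optimal law. If $\phi(0)\ne0$, both conditions hold for all small $T$.
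\end{proposition}
\begin{proof}
We have $q=h_c$. For the law \eqref{eq:explicit} this gives $M_\mu c=\gamma^\sharp c$ and $G=h_{c/\gamma^\sharp}\,\mu$, which proves the first claim.

Now let $\gamma(\mu)\ge\gamma^\sharp>R^2/2$. By the trace bound only one eigenvalue of $M_\mu$ exceeds $R^2/2$. Hence $v=c/\gamma(\mu)$ and $\mu=\gamma(\mu)G/q$, which is \eqref{eq:explicit}.

As $T\to0$, both $q/G(X)$ (uniformly) and $R^2$ tend to $\|\phi(0)\|^2$. Hence so does $\gamma^\sharp$. \qed
\end{proof}

Take Gaussian features and the test values $T=1$, $\lambda\in\{-2,0,2\}$ of \cite{tur1}. Then
\[
q(t)=t\kappa(t)+(1-t)\kappa(1-t)-\lambda\big[\kappa(1-t)-\kappa(1)+1-\kappa(t)\big].
\]
For $\lambda=0$ we have $R=1$ and $q\ge e^{-1/2}>1/2$. The unique optimal density is therefore not uniform:
\[
\rho^\sharp(t)\ \propto\ \frac1{t\,e^{-t^2/2}+(1-t)\,e^{-(1-t)^2/2}} .
\]
For $\lambda=-2$ we again have $q>0$, so one step gives the exact final value. For $\lambda=2$ we find $q(1)=5e^{-1/2}-4<0$. No law is then aligned through a single eigenvector, but theorem \ref{th:main} still gives an aligned law, whose density is smooth and positive.

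\subsection{Burgers' equation}

Linearize Burgers' equation around a smooth solution $\bar u$, with periodic boundary conditions:
\[
\partial_tu+\partial_x(\bar u\,u)-\nu\,\partial_{xx}u=f .
\]
Let $X$ be the space-time cylinder and take smooth periodic features that vanish at $t=0$. The error at a point $(T,x_0)$ has the form \eqref{eq:abstract}, with $G$ given by the Green function. By the maximum principle $G\ge0$.

For $\Lambda>\|\partial_x\bar u\|_\infty$, the function $e^{\Lambda t}-1$ is a strict supersolution of the homogeneous equation. So $m>0$ as soon as the features approximate this one function well enough in $C^2$. Theorem \ref{th:main} then gives a space-time law under which the error at $(T,x_0)$ decays at rate at least $m^2$.

\subsection{Lorenz system}

Consider a system $u'=J(t)u+f$ in $\R^d$ and an output $\ell\cdot u(T)$. We sample a time and a component, so $X$ consists of $d$ copies of $[0,T]$. The density $g$ of $G$ solves $g'=-J^\top g$ with $g(T)=\ell$. It may change sign, so theorem \ref{th:main} does not apply. Aligned laws still exist, and they are even dense.

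\begin{theorem}\label{th:dense}
Let $X$ be a finite disjoint union of compact intervals and $G=g\,dt$. Assume that for some $k\ge1$:
\begin{itemize}
\item $g$ and $\phi$ are $C^k$, and every zero of $g$ has order at most $k$;
\item the functions $h_v$ are dense in $C^k(X)$.
\end{itemize}
Then every positive continuous density is a uniform limit of positive continuous densities of aligned laws.
\end{theorem}

The proof, in appendix \ref{app:dense}, constructs these laws by a contracting iteration.

For the Lorenz system linearized along a trajectory, $J$ and $g$ are analytic. After discarding any component on which $g$ vanishes identically, the first hypothesis holds for some $k$. The second holds with Gaussian features in each component. Indeed the Gaussian space contains all products of $\kappa$ with polynomials, so it is dense in $C^{k+1}[0,T]$, and $V\mapsto(\partial_t-J)(V-V(0))$ maps $C^{k+1}$ continuously onto $C^k$.

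\section{Discussion and conclusion}\label{sec:discussion}

The cost model of \cite{tur1} takes the least favorable sign for the residual, and the sampling then affects only the constant in front of $B^{-1/2}$. Under gradient descent the sampling also shapes the oscillations of the residual. For an aligned law, all the slowly decaying oscillations cancel in the final value. For Gaussian features the aligned densities are dense but meagre, and they include no truncated exponential.

The results have several limitations. They concern linear equations and full batch gradients, and each law serves one scalar output. For nonlinear networks we obtain exponential decay only down to the level given in appendix \ref{app:nonlinear}. Like the laws of \cite{tur1,tur2}, ours require the adjoint $g$, and they also require the tangent kernel. They therefore describe what sampling can achieve and are not by themselves a faster solver. We report no numerical experiments. The exact order of $\gamma^*$ for $\lambda=0$, and a quantitative rate in theorem \ref{th:dense}, remain open.

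\appendix
\section{Appendix: proof of theorem \ref{th:dense}}\label{app:dense}

Replace $H$ by the closed span of $\phi(X)$. The operator $M$ of any positive density is then injective.

\emph{Dividing by $g$.} The function $g$ has finitely many zeros. Let $Y\subset C^k(X)$ consist of the functions that vanish at each of them to at least the same order as $g$. This subspace is closed and of finite codimension. By Taylor's formula, $y\mapsto y/g$ is bounded from $Y$ to $C(X)$. Its range contains $C^k(X)$, so it is dense.

Let $H_0=\{v:h_v\in Y\}$, a closed subspace of finite codimension, with orthogonal projection $\Pi$. A dense subspace of a Banach space meets a closed subspace of finite codimension in a dense subset of the latter. Therefore the bounded operator $Sv=h_{\Pi v}/g$ maps $H_0$ onto a dense subset of $C(X)$.

Given a positive density $\rho_0$, choose $a\in H_0$ with $Sa>0$ and $1/Sa$ as close to $\rho_0$ as desired. Put $\rho_v=1/Sv$. On a small closed ball $\mathcal B\subset H$ centered at $a$, all the $\rho_v$ remain close to $\rho_0$ and
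\begin{equation}
\rho_v\ge\rho_a/2,\qquad |\rho_v-\rho_{v'}|\le C\|v-v'\|\sqrt{\rho_v\rho_{v'}} . \label{eq:lip}
\end{equation}

\emph{The fixed point problem.} Let $M_v=\int\phi\otimes\phi\,\rho_v\,dt$ and, for $\delta>0$, let $Q_v=\delta(\delta+M_v)^{-1}$. Fix a real $\zeta\in C_c^\infty(\R)$ with $\zeta(0)=0$ and $\zeta=1$ on $[1/2,1]$. Define
\[
b_v=a-(I-\Pi)v,\qquad \Phi(v)=a-\zeta(Q_v)\,b_v .
\]
If $\Phi(v)=v$, then $\Pi v=(I-\zeta(Q_v))b_v$. This vector involves only eigenvalues of $M_v$ larger than $\delta$. Moreover $g=h_{\Pi v}\,\rho_v$ by the definition of $\rho_v$. So $\rho_v$, divided by its mass, is the density of an aligned law. It remains to show that $\Phi$ is a contraction of $\mathcal B$ for small $\delta$. The constants below do not depend on $\delta$.

\emph{Contraction.} The vectors $b_v$, $v\in\mathcal B$, form a bounded subset of the finite dimensional space $E=\R a+H_0^\perp$. By \eqref{eq:lip}, $Q_v\le\delta(\delta+M_a/2)^{-1}$. The right side tends strongly to zero with $\delta$, since $M_a$ is injective. Also $|\zeta(s)|\le C\sqrt s$ on $[0,1]$. So there are numbers $\omega_\delta\to0$ such that
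\begin{equation}
\|Q_v^{1/2}b\|+\|\zeta(Q_v)b\|\le\omega_\delta\|b\|\qquad(b\in E,\ v\in\mathcal B). \label{eq:omega}
\end{equation}

Next, $Q_v-Q_{v'}=\delta^{-1}Q_v(M_{v'}-M_v)Q_{v'}$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality,
\[
|\ip{y}{(Q_v-Q_{v'})z}|\le C\|v-v'\|\,\delta^{-1}\|M_v^{1/2}Q_vy\|\,\|M_{v'}^{1/2}Q_{v'}z\| .
\]
Since $\delta^{-1}M_vQ_v^2=Q_v(I-Q_v)\le Q_v\le I$, this gives
\[
\|(Q_v-Q_{v'})z\|\le C\|v-v'\|\,\|Q_{v'}^{1/2}z\| .
\]
Insert this bound in Duhamel's formula, on the complexification of $H$:
\[
e^{i\xi Q_v}-e^{i\xi Q_{v'}}=i\int_0^\xi e^{i(\xi-s)Q_v}(Q_v-Q_{v'})\,e^{isQ_{v'}}\,ds .
\]
Then integrate against the Fourier transform $\hat\zeta(\xi)$. The exponentials are unitary, $e^{isQ_{v'}}$ commutes with $Q_{v'}^{1/2}$, and $\int|\xi\hat\zeta|\,d\xi<\infty$. We obtain
\[
\|(\zeta(Q_v)-\zeta(Q_{v'}))b\|\le C\omega_\delta\|v-v'\|\,\|b\|\qquad(b\in E).
\]
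Together with \eqref{eq:omega} and $\|b_v-b_{v'}\|\le\|v-v'\|$, this yields
\[
\|\Phi(v)-a\|\le C\omega_\delta,\qquad \|\Phi(v)-\Phi(v')\|\le C\omega_\delta\|v-v'\|.
\]
For small $\delta$, Banach's fixed point theorem applies. \qed

\section{Appendix: nonlinear networks}\label{app:nonlinear}

Keep the equation linear, so that $e(\theta)=\int w_\theta\,dG$, but let $w_\theta(x)$ be nonlinear in $\theta$. Assume that its gradient $\phi_\theta(x)$ is jointly continuous, and put $\phi=\phi_0$. Gradient descent is \eqref{eq:gd} with $\phi_{\theta_n}$ in place of $\phi$. In this appendix, norms of functions are those of $L^2(\mu)$.

\begin{proposition}
Let $\mu$ be aligned for $\phi$, with rate $\gamma$. Suppose that $\|\phi_\theta(x)-\phi(x)\|\le\beta\le R$ for all $x$ and all $\|\theta\|\le4Rn\eta\|w_0\|$, and that $6R\beta n\eta\le1$. Then
\[
|e_n|\le\frac{\|c\|}{\sqrt\gamma}\Big[(1-\eta\gamma)^n+\frac{6R\beta}{\gamma}\Big]\|w_0\| .
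\]
\end{proposition}
\begin{proof}
We show by induction on $j\le n$ that
\[
\|\theta_j\|\le4Rj\eta\|w_0\|,\qquad \|w_j\|\le(1+3R\beta\eta)^j\|w_0\|\le2\|w_0\|.
\]
If this holds for some $j<n$, the next step has length at most $4R\eta\|w_0\|$. So the segment $[\theta_j,\theta_{j+1}]$ lies in the ball of the hypothesis. Integrating the gradient along it gives
\[
w_{j+1}=(I-\eta A)w_j+\eta\,\xi_j,\qquad \|\xi_j\|\le(2R\beta+\beta^2)\|w_j\|\le3R\beta\|w_j\| .
\]
As $\|I-\eta A\|\le1$ on $L^2(\mu)$, the induction is complete. Now
\[
w_n=(I-\eta A)^nw_0+\eta\sum_{j<n}(I-\eta A)^{n-1-j}\xi_j .
\]
Apply \eqref{eq:rate} to each term and sum the geometric series. \qed
\end{proof}

The drift $\beta$ is small in the lazy training regime \cite{jacot,chizat}. Under the above hypotheses, the final time error reaches $O(\beta)$ in $O(\log(1/\beta))$ iterations.

\end{document}
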